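\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Convergence and Accuracy of Paramagnetic Generalized Belief Propagation on Zero-Field Square-Lattice Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized belief propagation (GBP) gives good numerical results on finite-dimensional spin glasses, but little has been proved about it at low temperature. For the two-dimensional Edwards-Anderson model one works with the paramagnetic (spin-flip symmetric) solution. This raises three questions: whether that solution is unique, whether iteration finds it, and how large the neglected correction to its free energy is.

We address them for zero-field Ising models on the square lattice with open boundaries. The largest regions are squares of $\ell\times\ell$ plaquettes that overlap along their sides. For arbitrary couplings, every positive temperature and every $\ell$, there is exactly one positive paramagnetic fixed point. The undamped iteration reaches it from every positive symmetric start, and it is the unique minimizer of the Kikuchi free energy among symmetric beliefs. For $\pm J$ or Gaussian couplings its expected free energy error per spin is $o(1/\ell)$ at every positive temperature, uniformly in the lattice size. No decay of correlations is assumed. In three dimensions the variational statement fails: for the uniform ferromagnet on an even periodic lattice, the minimum of the cube approximation is exactly the free energy of a chain with tripled coupling.
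\end{abstract}

\section{Introduction}

The cluster variation method of Kikuchi \cite{Kikuchi,Pelizzola} approximates the entropy of a lattice system by a signed sum of entropies of overlapping regions. Yedidia, Freeman and Weiss \cite{YFW} turned its stationarity conditions into the message-passing scheme called generalized belief propagation (GBP). The scheme can be run on a single disordered sample, which makes it attractive for spin glasses. Frustration at low temperature, however, is also where it tends to stop converging \cite{Dominguez}.

Wang and Zhou \cite{WZ} derived GBP from the partition function and simplified it on redundant region graphs. They wrote the free energy as $F=F_0+\Delta F$ and dropped $\Delta F$, noting that this step had no rigorous justification. For the two-dimensional (2D) Edwards-Anderson (EA) model they found that the paramagnetic solution of their simplified equations (SGBP) loses stability at low temperature. They argued that it remains the physical solution, found it accurate on a $64\times64$ sample, and expected larger regions to improve it.

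The rigorous results known to us do not cover this situation. The usual convergence criteria need weak couplings \cite{MK} or ferromagnetic ones \cite{Koehler}. Error bounds from loop expansions need the loop terms to decay \cite{Midha}. Schlijper's convergence theorems \cite{Schlijper} concern variational minima of translation-invariant models. The closest results are for regions consisting of one plaquette. There the paramagnetic equations are ordinary belief propagation on the dual lattice, as shown by Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo \cite{Dual}. The dual model is a cycle code, for which Pfister and Vontobel \cite{PV} proved global convergence. With larger regions a message is a joint distribution of many bonds, and that result no longer applies.

This paper treats squares of $\ell\times\ell$ plaquettes overlapping along their sides, in zero field and at any positive temperature. With open boundaries we prove the following.
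\begin{itemize}
\item For all couplings and all $\ell$, the positive paramagnetic solution exists, is unique, and attracts every positive symmetric initial condition (Theorem~\ref{th:conv}). It minimizes the Kikuchi free energy among symmetric beliefs (Theorem~\ref{th:min}).
\item For $\pm J$ and for Gaussian couplings, the expectation of $|\Delta F|$ per spin is $o(1/\ell)$ (Theorem~\ref{th:EA}). A fraction of order $1/\ell$ of all bonds lies on the sides of the squares, so the approximation removes the whole surface term.
\item For Gaussian couplings, fixed $\ell$ and fixed temperature, $N^{o(1)}$ sweeps reach any fixed precision on $N$ spins, with probability tending to one (Theorem~\ref{th:speed}).
\end{itemize}
Uniqueness, convergence when a solution exists, and Theorem~\ref{th:speed} also hold with periodic boundaries. Finally we find the exact minimum of the cube approximation for the uniform three-dimensional (3D) ferromagnet (Theorem~\ref{th:3D}). It shows that Theorem~\ref{th:min} does not carry over to the periodic 3D region graph of \cite{WZ}.

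The 2D proofs exchange two replicas along their domain walls. This device is familiar from monomer-dimer systems \cite{vdB}, cluster Monte Carlo \cite{Houdayer} and approximate counting \cite{McQuillan}. We also borrow computation trees \cite{TJ}, the use of local modifications to limit the number of walls \cite{BK,NS00}, and the use of sign symmetry to bound interface free energies \cite{NS92}. The planar partition function itself can be computed in polynomial time \cite{Barahona}. Our subject is the behavior of GBP, and we do not use the exact solution.

Section~\ref{sec:model} sets up the model and the equations. Section~\ref{sec:conv} studies the iteration and section~\ref{sec:corr} the correction $\Delta F$, both for arbitrary couplings. Section~\ref{sec:app} applies the results to the Ising and EA models, and section~\ref{sec:end} lists what remains open.

\section{The model system}
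\label{sec:model}

\subsection{Energy and partition function}

Take a square lattice of $L\times L$ plaquettes with $N$ spins $x_i=\pm1$. Each bond $e=(i,j)$ has a real coupling $J_e$, and there is no external field. For $0<\beta<\infty$ put
\begin{equation}
\psi_e=e^{\beta J_ex_ix_j},\qquad Z=Z(J)=\sum_x\prod_e\psi_e .
\end{equation}
Boundaries are open unless they are said to be periodic.

\subsection{Region graph and paramagnetic equations}

Let $L=M\ell$ with $M\ge3$, and cut the lattice into $M^2$ blocks of $\ell\times\ell$ plaquettes. There are three kinds of regions.
\begin{itemize}
\item A \emph{square} $\alpha$ contains the $(\ell+1)^2$ spins and $2\ell(\ell+1)$ bonds of a block. Its counting number is $c=1$.
\item A \emph{rod} $a$ is a side shared by two squares. It has $\ell$ bonds and $c=-1$.
\item A \emph{vertex region} is a spin shared by four squares. It has $c=1$.
\end{itemize}
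A side on the outer boundary is called \emph{free}. For $\ell=1$ and periodic boundaries this is the redundant region graph $R^{n=2}_{2D}$ of \cite{WZ}, and increasing $\ell$ preserves its topology. The graph $R^{n=4}_{2D}$ of \cite{WZ} has thicker overlaps and is not in this family.

A message is \emph{symmetric} if it is unchanged when all its spins are reversed. Symmetric rod-to-vertex messages are uniform, and their equations hold automatically. Both GBP and SGBP then reduce to
\begin{equation}
\label{eq:gbp}
m_{\alpha\to a}(x_a)\propto\sum_{x_\alpha\setminus x_a}\ \prod_{e\in\alpha\setminus a}\psi_e\ \prod_{b\ne a}m_{\alpha_b\to b}(x_b).
\end{equation}
Here $b$ runs over the other three sides of $\alpha$, and $\alpha_b$ is the square across $b$. We call the three messages on the right the \emph{inputs}; a free side supplies a uniform input. An \emph{orbit} $m^0,m^1,\dots$ is obtained by updating all messages in parallel, starting from strictly positive symmetric ones. A \emph{paramagnetic solution} is a strictly positive symmetric fixed point.

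Write $\psi_\gamma=\prod_{e\in\gamma}\psi_e$. The beliefs of a solution are
\begin{equation}
\label{eq:beliefs}
\omega_\alpha=\frac{\psi_\alpha}{z_\alpha}\prod_{\text{rods }a\subset\alpha}m_{\alpha_a\to a},
\qquad
\omega_a=\frac{\psi_a}{z_a}\,m_{\alpha\to a}\,m_{\alpha_a\to a},
\end{equation}
and are uniform on vertex regions. With $V$ vertex regions, the approximation of \cite{WZ} is $Z_0=e^{-\beta F_0}=2^V\prod_\alpha z_\alpha/\prod_a z_a$, and $\beta\Delta F=\ln Z_0-\ln Z$.

A family of beliefs is \emph{consistent} if each one marginalizes to those of its subregions. The Kikuchi free energy $\mathcal F$ of such a family is given by
\begin{equation}
\label{eq:kik}
-\beta\mathcal F(\omega)=\sum_\gamma c_\gamma\bigl[\langle\ln\psi_\gamma\rangle_{\omega_\gamma}+H(\omega_\gamma)\bigr],
\end{equation}
where $H$ is the Shannon entropy.

\subsection{Bond variables and domain walls}

Put $y_e=1$ if the two spins of $e$ differ and $y_e=0$ otherwise. We identify $y$ with a set of bonds and add sets modulo two. A set is \emph{even} if it contains an even number of bonds of each plaquette. On a square, and on the open lattice, even sets correspond to spin configurations up to reversal. Symmetric messages are simply functions on $\{0,1\}^\ell$.

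Two bonds are adjacent if they lie on a common plaquette. In a given complex of plaquettes, a bond is \emph{dangling} if it lies on only one plaquette. For two even sets $y,y'$, the connected components of $D=y+y'$ are called \emph{walls}. We use three facts.
\begin{itemize}
\item[(W1)] Each wall is even and has an even number of dangling bonds. The second claim follows by summing the plaquette parities.
\item[(W2)] For a wall $\Gamma$, taking dangling bonds maps the even subsets of $\Gamma$ onto all sets of an even number of its dangling bonds. Indeed, any two of these are joined by a path in $\Gamma$. The map is linear, so its fibers have equal size.
\item[(W3)] Adding an even set $E\subset D$ to both $y$ and $y'$ preserves $D$ and every product $\psi_e(y_e)\psi_e(y'_e)$.
\end{itemize}

\section{Convergence of the paramagnetic iteration}
\label{sec:conv}

\begin{theorem}
\label{th:conv}
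Let $\beta$, $\ell$ and the couplings be arbitrary. With open boundaries there is exactly one paramagnetic solution, and every orbit converges to it geometrically. With periodic boundaries there is at most one, and if it exists every orbit converges to it geometrically.
\end{theorem}

The rate here may depend on the sample and on the initial messages. The proof has two steps: bounded orbits contract, and one orbit is bounded.

\subsection{Comparison of two orbits}

Let $K_\alpha=\beta\sum_{e\in\alpha}|J_e|$. For a message put $\rho(m)=\max m/\min m$, and for a family of messages take the largest such ratio. An orbit is \emph{bounded} if $\sup_t\rho(m^t)<\infty$. Define
\[
d(m,n)=\max\left|\ln\frac{m_{\alpha\to a}(s)\,n_{\alpha\to a}(s')}{m_{\alpha\to a}(s')\,n_{\alpha\to a}(s)}\right|,
\]
with the maximum over all $\alpha\to a$ and all $s,s'$ differing in one bond. This is a complete metric on families of positive normalized messages.

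\begin{lemma}
\label{le:compare}
Let $m^t$ and $n^t$ be two orbits, for either boundary condition.
\begin{itemize}
\item[(i)] If $\rho(m^0),\rho(n^0)\le\rho$, then $d(m^t,n^t)\le2\ln\rho$ for all $t$.
\item[(ii)] If $\rho(m^t),\rho(n^t)\le\rho$ for all $t$, then
\[
\tanh\tfrac12d(m^t,n^t)\le(1-\delta)^t,\qquad
\delta=2^{-2\ell(\ell+1)}e^{-2\max_\alpha K_\alpha}\rho^{-5}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The case $t=0$ is clear. Fix $\alpha\to a$ and $t\ge1$, and unfold (\ref{eq:gbp}) $t$ times. This gives a tree of copies of squares, glued along rods, with $t$ generations and root side $a$. The outward rods of the last generation are its \emph{leaves}. Leaves and free sides are together called \emph{terminals}. The dangling bonds are those of the root and of the terminals. Up to normalization, $m^t_{\alpha\to a}(s)$ is the sum over even sets $y$ with $y_a=s$ of
\[
\prod_{e\notin a}\psi_e(y_e)\prod_{\text{leaves }b}m^0(y_b).
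\]

Let $s,s'$ differ in the single bond $e_0$, and put $A=m^t(s)n^t(s')$ and $A'=m^t(s')n^t(s)$. Both are sums over pairs $(y,y')$ whose difference $D$ meets the root only in $e_0$. Let $\Gamma$ be the wall containing $e_0$. By (W1) it meets $r\ge1$ terminals.

Call two pairs equivalent if one arises from the other by adding an even subset $E$ of $\Gamma$ to both members. By (W3), only the leaf weights vary within a class. Choose in each class a base pair that contributes to $A$. For the $j$th terminal met by $\Gamma$, sum the weight $m^0(y+E_j)\,n^0(y'+E_j)$ over the subsets $E_j$ of its bonds in $\Gamma$. Let $u_j^0$ be the sum over $|E_j|$ even and $u_j^1$ the sum over $|E_j|$ odd. They have equally many terms, so
\[
\theta_j=\frac{u_j^0-u_j^1}{u_j^0+u_j^1}
\quad\text{satisfies}\quad
|\theta_j|\le\theta=\frac{\rho^2-1}{\rho^2+1}.
\]
On a free side the weight is constant and $\theta_j=0$. By (W2), all choices of the $E_j$ occur equally often, and $e_0\in E$ exactly when $\sum_j|E_j|$ is odd. The contributions of the class to $A$ and to $A'$ are therefore in the ratio
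\begin{equation}
\label{eq:ratio}
\Bigl(1+\prod_j\theta_j\Bigr):\Bigl(1-\prod_j\theta_j\Bigr).
\end{equation}
This proves (i).

For (ii), choose a pair at random in proportion to its weight in $A+A'$. Let $\Theta=0$ if $\Gamma$ meets a free side and $\Theta=\theta^r$ otherwise. By (\ref{eq:ratio}),
\[
|A-A'|/(A+A')\le\E\,\Theta .
\]
Given their root values, $y$ and $y'$ are independent Markov chains down the tree. In each chain, given the parent side of a square, the law of that square is proportional to its bond weights times three messages of the orbit. Every even extension thus has conditional probability at least
$p_0=2^{-2\ell(\ell+1)}e^{-2\max K_\alpha}\rho^{-3}$.

Reveal the pair one generation at a time. Suppose that the wall of $e_0$ within the revealed part has met no free side. By (W1) it then enters a square of the next generation. Select one such square by a fixed rule, and view its parent side as the top. Call it a \emph{fork} if the part of $D$ in it consists of
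\begin{itemize}
\item all horizontal bonds of those plaquette columns whose top bond is in $D$, and
\item all vertical bonds of the first plaquette row.
\end{itemize}
This set is even and agrees with $D$ on the top side. So the selected square is a fork with conditional probability at least $p_0$.

The set is also connected, hence part of $\Gamma$, and it has exactly one bond on the left side and one on the right. Applying (W1) to the subtrees beyond these sides shows that $\Gamma$ reaches a terminal in both directions. Every fork is thus a branch point of the tree spanned by the root and the terminals of $\Gamma$. Hence $r$ exceeds the number of forks. It follows that $\E\,\Theta\le(1-p_0(1-\theta))^t$. Since $1-\theta\ge\rho^{-2}$, (ii) follows.
\end{proof}

\subsection{A bounded orbit}

For a normalized message put $\nu(m)=1-|\sum_s(-1)^{|s|}m(s)|$. This is twice the probability of the less likely parity.

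If all couplings of $\alpha$ vanish, the output of (\ref{eq:gbp}) depends only on the parity of $s$. Its value of $\nu$ is then $\nu_*=1-\prod_b(1-\nu_b)$, where $\nu_b$ refers to the inputs. Restoring the couplings changes each unnormalized entry by a factor between $e^{-K_\alpha}$ and $e^{K_\alpha}$. So in general
\begin{equation}
\label{eq:nu}
\nu_{\rm out}\ge e^{-2K_\alpha}\nu_*,\qquad
\rho_{\rm out}\le2e^{2K_\alpha}/\nu_*,\qquad
\nu_*\ge\max_b\nu_b .
\end{equation}

A \emph{chain} is a sequence of messages $m_1,\dots,m_q$, sent by squares $\alpha_1,\dots,\alpha_q$, in which $m_{i+1}$ is an input of $m_i$. Consider the orbit that starts from uniform messages, for which $\nu=1$. If $m_q$ has an input with $\nu\ge2/5$ at all times, then induction along the chain using (\ref{eq:nu}) gives
\begin{equation}
\label{eq:chain}
\rho(m_1^t)\le5\exp\Bigl(2\sum_{i=1}^qK_{\alpha_i}\Bigr)\qquad\text{for all }t .
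\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Suppose that one orbit is bounded. By Lemma~\ref{le:compare}(i), all are. Applying (ii) to $m^t$ and $n^t=m^{t+1}$ shows that each orbit converges geometrically to a positive fixed point. Applying it to two arbitrary orbits shows that their limits agree.

With open boundaries, every message starts a straight chain that ends at a free side, where $\nu=1$. So (\ref{eq:chain}) supplies a bounded orbit. With periodic boundaries, a paramagnetic solution is itself a bounded orbit.
\end{proof}

Existence can fail on the torus. For the uniform ferromagnet with $\ell=1$ and a uniform start, each sweep multiplies $m(1)/m(0)$ by at most $3e^{-2\beta J}$. This ratio tends to zero when $e^{2\beta J}>3$.

\subsection{The variational principle}

\begin{theorem}
\label{th:min}
With open boundaries, the beliefs of the paramagnetic solution are the unique minimizer of $\mathcal F$ among all symmetric consistent families, including those with zeros. The minimum is $F_0$.
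\end{theorem}

\begin{proof}
A minimizer $\omega$ exists by compactness. We first show that it is positive. Fix a spin $i$, and write $x^i$ and $\omega^i$ for the result of reversing it. The family $(1-\epsilon)\omega+\epsilon\omega^i$ is symmetric and consistent. The entropy of a region $\gamma\ni i$ changes by $\lambda_\gamma\,\epsilon\ln(1/\epsilon)+O(\epsilon)$, where
\[
\lambda_\gamma=\omega_\gamma\{x:\ \omega_\gamma(x^i)=0\}.
\]
Minimality forces $\sum_{\gamma\ni i}c_\gamma\lambda_\gamma\le0$. Vertex regions have $\lambda=0$, and consistency gives $\lambda_\alpha\ge\lambda_a$ whenever $i\in a\subset\alpha$.

If $i$ is not a vertex region, it lies in one square, or in two squares and their rod. In both cases the inequalities force all its $\lambda_\gamma$ to vanish.

If $i$ is a vertex region, its four squares and four rods form a cycle, and the inequalities force all eight values to be equal. Suppose the values are already known to vanish for the other end of some rod $a\ni i$. The support of $\omega_a$ is then invariant under reversing any spin other than $i$, and under reversing all spins. Hence $\lambda_a=0$ for $i$ too, and all eight values vanish. Working inward from the outer boundary covers every vertex region.

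Every support is thus invariant under all single reversals, so $\omega$ is positive. Now introduce a symmetric Lagrange multiplier for each constraint between a square and a rod. Stationarity gives beliefs of the form (\ref{eq:beliefs}), and their consistency is (\ref{eq:gbp}). Theorem~\ref{th:conv} therefore identifies $\omega$. On substituting (\ref{eq:beliefs}) in (\ref{eq:kik}) the messages cancel, leaving $\mathcal F=F_0$.
\end{proof}

\section{The correction to the free energy}
\label{sec:corr}

In this section boundaries are open and $\ell\ge2$. Let $\hat J_\alpha=\max_{e\in\alpha}|J_e|$, and put
\begin{equation}
\label{eq:k}
k_\alpha=\ell\min\Bigl\{1,\frac{130(1+\beta\hat J_\alpha)}{\ln\ell}\Bigr\},\qquad
\Lambda_\alpha=2\sum_{0\le i\le k_\alpha}\binom{\ell}{i},\qquad
\Xi=\sum_\alpha\ln\Lambda_\alpha .
\end{equation}
The \emph{skeleton} is the set of bonds on the sides of the squares. Let $U$ be the set of all bonds of plaquettes that contain a skeleton bond, so that $|U|\le16M^2\ell$. For a set $Y$ of bonds, $J^Y$ denotes $J$ with the signs on $Y$ reversed.

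\begin{theorem}
\label{th:corr}
There is a family $\mathcal Y$ of at most $e^{8\Xi}$ subsets of $U$, depending on the couplings only through their absolute values, such that
\begin{equation}
\label{eq:corr}
\beta|\Delta F|\le15\,\Xi+\max_{Y\in\mathcal Y}\ln\frac{Z(J^Y)}{Z(J)} .
\end{equation}
\end{theorem}

We show that few walls tie one side of a square to the others, whatever the boundary values. It follows that the partition function of a square nearly factorizes over its sides. Until section~\ref{sec:proofcorr} we fix one square and drop the index $\alpha$.

\subsection{Annihilation of walls}

Let $u=(u_1,\dots,u_4)$ give the bond values on the four sides. Let $W(u)$ be the sum, over even sets with these boundary values, of the product of $\psi_e$ over interior bonds. Fix one side. A wall is \emph{charged} if it has an odd number of bonds on that side.

\begin{lemma}
\label{le:few}
Draw $y,y'$ independently from the Boltzmann distributions of the square with boundary values $u,v$, where $W(u)W(v)>0$. With probability at least $1/2$ there are at most $k$ charged walls.
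\end{lemma}

\begin{proof}
There are at most $\ell$ charged walls, so assume $k<\ell$. Then $\ln\ell>130(1+\beta\hat J)$. Represent $y,y'$ by spins $x,x'$ with fixed boundary spins. A bond is in $D$ exactly when $x_ix_i'$ differs at its two ends. Given all other spins, an interior spin takes either value with probability at least $p=e^{-8(1+\beta\hat J)}$. Put
\[
r=\Bigl\lfloor\frac{\ln\ell}{32(1+\beta\hat J)}\Bigr\rfloor,\qquad h=\lceil\sqrt\ell\,\rceil,
\]
so that $p^r\ge\ell^{-1/4}$.

Number the spin rows $0,\dots,\ell$, starting at the fixed side. Let $D_j$ be the part of $D$ within rows $0,\dots,j$, and let $\kappa_j$ count its charged components. A charged component of $D_{j+1}$ contains a charged component of $D_j$, so $\kappa_j$ is non-increasing.

Reveal both replicas up to row $j<h$. By (W1), every charged component of $D_j$ has a bond in row $j$ or on a lateral side. At most $2h$ of them meet a lateral side. For each of the others, mark one of its bonds in row $j$.

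Divide the plaquette columns into $\lceil\ell/r\rceil$ groups of at most $r$ consecutive columns. In one group, consider the vertical bonds between rows $j$ and $j+1$ that separate its columns. They all belong to $D$ if fewer than $r$ specified interior spins of $x'$ take suitable values. This has conditional probability at least $p^r$, and it joins all marked bonds of the group into one component.

A group with $n\ge1$ marks then lowers the count by at least $n-1$. These reductions add up, because different groups carry marks of different components. Therefore
\[
\E\kappa_{j+1}\le\E\kappa_j-p^r\bigl(\E\kappa_j-2h-\lceil\ell/r\rceil\bigr).
\]
Iterating, and using $\ln\ell>130$,
\[
\E\kappa_\ell\le\E\kappa_h\le2h+\lceil\ell/r\rceil+\ell\,e^{-\ell^{1/4}}
\le\frac{65(1+\beta\hat J)\ell}{\ln\ell}=\frac k2 .
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Approximate factorization of a square}

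Let $\mathcal S$ consist of those sets of boundary bonds whose part on each side is a sum of two sets of size at most $k$. Then $|\mathcal S|\le\Lambda^8$.

\begin{lemma}
\label{le:factor}
There are positive functions $g_1,\dots,g_4$ on $\{0,1\}^\ell$ such that, for all $u$,
\begin{equation}
\label{eq:sandwich}
W(u)\le\prod_{j=1}^4g_j(u_j)\le\Lambda^7\sum_{S\in\mathcal S}W(u+S).
\end{equation}
\end{lemma}

\begin{proof}
We first prove an exchange inequality. For all $u,v$ and each side $j$, there is a set $S$ of at most $k$ bonds of that side such that
\begin{equation}
\label{eq:exchange}
W(u)W(v)\le\Lambda\,W(u')W(v'),\qquad u'_j=v_j+S,\quad v'_j=u_j+S,
\end{equation}
where $u',v'$ agree with $u,v$ on the other sides.

We may assume that the left side is positive. Expand it over pairs $(y,y')$. Form $S$ by picking one bond on side $j$ from each charged wall. By (W2) there is an even set $E\subset D$ whose dangling bonds are exactly the remaining bonds of $D$ on side $j$. Choose $S$ and $E$ by a rule that depends only on $D$. By (W3), adding $E$ to both replicas is then a weight-preserving involution, and it produces the boundary values $u',v'$. By Lemma~\ref{le:few}, pairs with $|S|\le k$ carry at least half the weight. There are $\Lambda/2$ such sets $S$, which proves (\ref{eq:exchange}).

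Rescale $W$ so that its maximum is $W(o)=1$, and put
\[
f_j(s)=\max\{W(v):\ |v_j+s|\le k\}.
\]
This is positive, since the total parity can be fixed on another side. Exchanging side $1$ between $u$ and $o$ gives $W(u)\le\Lambda f_1(u_1)W(u')$, with sides $2,3,4$ of $u$ untouched. Repeating this on the other sides gives
\[
W(u)\le\Lambda^4\prod_jf_j(u_j).
\]

Conversely, let $v^j$ attain the maximum defining $f_j(u_j)$. Start from $w=v^1$. For $j=2,3,4$ in turn, exchange side $j$ between $w$ and $v^j$, replace $w$ by $w'$, and bound the other factor by $1$. The result is
\[
\prod_jf_j(u_j)\le\Lambda^3W(w),\qquad w+u\in\mathcal S.
\]
Take $g_j=\Lambda f_j$ and undo the rescaling.
\end{proof}

\subsection{From one square to the lattice}
\label{sec:proofcorr}

\begin{proof}[Proof of Theorem~\ref{th:corr}]
For a configuration $s$ of the skeleton, define a probability distribution by
\[
\pi(s)=\frac1P\prod_{e\in\text{skeleton}}\psi_e(s_e)\prod_\alpha\prod_{j=1}^4g_{\alpha,j}(s_{\alpha,j}),
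\]
where $P$ is the normalization. Different sides are independent under $\pi$. We first show that
\begin{equation}
\label{eq:P}
|\ln Z_0-\ln Z|\le\ln(2P/Z).
\end{equation}

For symmetric beliefs, passing from spins to bonds lowers each entropy by $\ln2$, and $\sum_\gamma c_\gamma=1$. Theorem~\ref{th:min} therefore reads
\[
\ln(Z_0/2)=\max_\omega\Phi(\omega),\qquad
\Phi=\sum_e\langle\ln\psi_e\rangle+\sum_\alpha H(y_\alpha)-\sum_aH(y_a).
\]

Let $\partial\alpha$ denote the four sides of $\alpha$. By the Gibbs variational inequality, $H(y_\alpha)$ plus the terms of the interior bonds of $\alpha$ is at most $\langle\ln W_\alpha\rangle+H(y_{\partial\alpha})$. By (\ref{eq:sandwich}) and subadditivity, this is at most
$\sum_j[\langle\ln g_{\alpha,j}\rangle+H(y_{\alpha,j})]$.
After this substitution the entropy of each side appears in $\Phi$ with coefficient one. Maximizing side by side gives $\Phi\le\ln P$, that is, $Z_0\le2P$.

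For the other direction, evaluate $\Phi$ at the marginals of the true Boltzmann distribution. Let $\mu$ be its law on the skeleton. Given the skeleton, the interiors of the squares are independent and each depends only on its own sides. Hence, with $\KL$ the relative entropy,
\begin{align*}
\Phi-\ln(Z/2)&=\sum_\alpha H(\mu_{\partial\alpha})-\sum_aH(\mu_a)-H(\mu)\\
&=\KL(\mu\|\pi)-\sum_\alpha\KL(\mu_{\partial\alpha}\|\pi_{\partial\alpha})+\sum_a\KL(\mu_a\|\pi_a).
\end{align*}
Color the squares like a chessboard. Squares of one color share no side, and relative entropy with respect to a product measure is superadditive. So the sum over $\alpha$ is at most $2\KL(\mu\|\pi)$, and $\ln Z_0\ge\ln Z-\KL(\mu\|\pi)$. The first inequality in (\ref{eq:sandwich}) gives $\mu\le(2P/Z)\pi$, so $\KL(\mu\|\pi)\le\ln(2P/Z)$. This proves (\ref{eq:P}).

The second inequality in (\ref{eq:sandwich}) gives
\[
P\le e^{7\Xi}\sum_{(S_\alpha)}\ \Bigl[\sum_s\prod_{e\in\text{skeleton}}\psi_e(s_e)\prod_\alpha W_\alpha(s_{\partial\alpha}+S_\alpha)\Bigr],
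\]
with at most $e^{8\Xi}$ choices of $(S_\alpha)$. The bracket is the sum of $\prod_e\psi_e$ over all bond configurations with prescribed plaquette parities: a plaquette of $\alpha$ is odd when it contains an odd number of bonds of $S_\alpha$.

Join each odd plaquette to the outer boundary by a path of plaquettes running along the skeleton. Let $Y\subset U$ be the sum of the sets of bonds crossed by these paths. Adding $Y$ turns the configurations into even sets, so the bracket equals $Z(J^Y)/2$. Let $\mathcal Y$ be the family of these sets $Y$. Then $2P\le e^{15\Xi}\max_YZ(J^Y)$, and (\ref{eq:P}) gives (\ref{eq:corr}).
\end{proof}

\section{Applications to ferromagnets and spin glasses}
\label{sec:app}

Put $\varphi(x)=x\ln(e/x)$ for $x\le1$ and $\varphi(x)=1$ for $x>1$. This function is concave and non-decreasing. The standard bound $\sum_{i\le k}\binom\ell i\le(e\ell/k)^k$ gives
\begin{equation}
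\label{eq:phi}
\ln\Lambda_\alpha\le\ln2+\ell\,\varphi\Bigl(\frac{130(1+\beta\hat J_\alpha)}{\ln\ell}\Bigr).
\end{equation}
The last term of (\ref{eq:corr}) is at most $2\beta\sum_{e\in U}|J_e|$, and $N\ge M^2\ell^2$. So $|\Delta F|/N=O(1/\ell)$ for any uniformly bounded couplings. Information about the signs improves this.

\subsection{The 2D Ising ferromagnet}

If $0\le J_e\le1$, the high-temperature expansion shows term by term that $Z(J^Y)\le Z(J)$. With open boundaries, (\ref{eq:corr}) and (\ref{eq:phi}) then give
\[
\frac{|\Delta F|}{N}=O\Bigl(\frac{\ln\ln\ell}{\ell\,\ln\ell}\Bigr).
\]
The constant depends only on $\beta$. Critical points and inhomogeneous couplings are included.

\subsection{The 2D Edwards-Anderson spin glass}

\begin{theorem}
\label{th:EA}
Take open boundaries, independent couplings and any $0<\beta<\infty$. There is a constant $C_\beta$ such that, for all $\ell\ge3$ and all $M\ge3$,
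\[
\frac{\E|\Delta F|}{N}\le\frac{C_\beta\sqrt{\ln\ln\ell}}{\ell\,(\ln\ell)^{\gamma}} .
\]
Here $\gamma=1/2$ if $J_e=\pm1$ with equal probabilities, and $\gamma=1/4$ if $J_e$ is standard Gaussian.
\end{theorem}

\begin{proof}
Condition on all absolute values and on the signs outside $U$. This fixes $\Xi$ and $\mathcal Y$. Each $\ln Z(J^Y)$ now has the same distribution as $\ln Z(J)$. Reversing one sign changes it by at most $2\beta|J_e|$. By the bounded differences inequality \cite{McDiarmid}, its centered version $X_Y$ satisfies
\[
\E\,e^{\lambda X_Y}\le e^{\lambda^2\sigma^2/2},\qquad\sigma^2=\beta^2\sum_{e\in U}J_e^2 .
\]
Hence $\E\max_YX_Y\le\sigma\sqrt{2\ln|\mathcal Y|}\le4\sigma\sqrt\Xi$. Removing the conditioning in (\ref{eq:corr}) and using the Cauchy-Schwarz inequality gives
\[
\beta\,\E|\Delta F|\le15\,\E\Xi+4\sqrt{\E\sigma^2\;\E\Xi},\qquad\E\sigma^2\le16\beta^2M^2\ell .
\]
We have $\hat J_\alpha=1$ in the first case and $\E\hat J_\alpha=O(\sqrt{\ln\ell})$ in the second. Jensen's inequality and (\ref{eq:phi}) give
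$\E\Xi=O\bigl(M^2\ell\,\ln\ln\ell/(\ln\ell)^{2\gamma}\bigr)$.
Dividing by $N\ge M^2\ell^2$ proves the claim.
\end{proof}

For Gaussian couplings the disorder also controls the speed of the iteration. Small patches of weak bonds can play the role that the outer boundary played in Theorem~\ref{th:conv}.

\begin{theorem}
\label{th:speed}
Fix $\beta$ and $\ell$. Take independent standard Gaussian couplings and open or periodic boundaries. With probability tending to one as $N\to\infty$, the paramagnetic solution exists, and for every $0<\epsilon<1$ the orbit started from uniform messages is within $d$-distance $\epsilon$ of it after
\[
\exp\bigl(O((\ln N)^{3/4})\bigr)\,\ln(2/\epsilon)
\]
sweeps.
\end{theorem}

\begin{proof}
Call a $2\times3$ array of squares \emph{weak} if $K_\alpha\le1/20$ for all six. Call a message \emph{inner} if it passes between two of them. Let $v_t$ be the minimum of $1/2$ and of the values of $\nu$ for the inner messages at time $t$.

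Every inner message has an inner input, so $v_{t+1}\ge e^{-1/10}v_t$ by (\ref{eq:nu}). An inner message sent by either middle square has two inner inputs. Any chain of three inner messages includes such a message. Since $1-(1-w)^2\ge3w/2$ for $w\le1/2$,
\[
v_{t+3}\ge\min\{\tfrac12,\ \tfrac32e^{-3/10}v_t\}\ge v_t .
\]
As $v_0=1/2$, all inner messages have $\nu\ge e^{-1/5}/2>2/5$ at all times.

A given array is weak with a positive probability that does not depend on $N$, and arrays without common bonds are independent. Take $R=C\sqrt{\ln N}$ with $C$ large. By a union bound, with probability tending to one every $R\times R$ array of squares contains a weak array. Every message then starts a chain of length $O(R)$ that reaches an inner message or a free side. A shortest such chain repeats no message, so it uses each square at most four times.

The chi-square tail bound shows that, with probability tending to one, $\sum J_e^2=O(\ln N)$ on every array of side $O(R)$. By the Cauchy-Schwarz inequality, the sum of $K_\alpha$ along each chain is $O(\sqrt{R\ln N})=O((\ln N)^{3/4})$.

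Now (\ref{eq:chain}) shows that the orbit is bounded, so it converges to a paramagnetic solution $m^\infty$. Lemma~\ref{le:compare}(ii) applies to $m^t$ and $m^{t+1}$ with $1/\delta=\exp O((\ln N)^{3/4})$. Summing over later times gives $d(m^t,m^\infty)\le4(1-\delta)^t/\delta$ as soon as $(1-\delta)^t\le1/2$. This proves the claim.
\end{proof}

\subsection{The 3D Ising ferromagnet}

The region graph $R^{n=2}_{3D}$ of \cite{WZ} is Kikuchi's cube approximation. Its regions are the unit cubes, faces, bonds and sites, with counting numbers $1,-1,1,-1$. Its paramagnetic solution becomes unstable at $\beta J\approx0.2183$, close to the true critical point \cite{WZ}. The minimum of $\mathcal F$ behaves quite differently.

\begin{theorem}
\label{th:3D}
Take a periodic cubic lattice of even side at least $4$, with uniform coupling $J>0$ and zero field. For every $0<\beta<\infty$, the minimum of (\ref{eq:kik}) on $R^{n=2}_{3D}$ over consistent beliefs is
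\[
-\frac N\beta\ln\bigl(2\cosh3\beta J\bigr).
\]
It is attained by symmetric beliefs, and by no strictly positive beliefs.
\end{theorem}

\begin{proof}
Label one face of a cube $1,2,3,4$ in cyclic order, and the opposite sites $1',2',3',4'$. Subadditivity and monotonicity of conditional entropy give
\begin{equation}
\label{eq:cube}
H(1'2'3'4'\,|\,1234)\le H(1'2'\,|\,12)+H(3'4'\,|\,34).
\end{equation}
This bounds the entropy of the cube by three face entropies minus two bond entropies. Average over the symmetries of the cube and sum over cubes. Each face lies in two cubes and each bond in four, so
\[
\sum_{\rm cubes}H\le\sum_{\rm faces}H-\frac23\sum_{\rm bonds}H .
\]
The Kikuchi entropy is therefore at most $\frac13\sum_{\rm bonds}H-\sum_{\rm sites}H$. Summing over the $6N$ ordered pairs of neighbors,
\begin{equation}
\label{eq:trw}
-\beta\mathcal F\le\frac16\sum_{(i,j)}\bigl[3\beta J\langle x_ix_j\rangle+H(x_j|x_i)\bigr]\le N\ln(2\cosh3\beta J).
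\end{equation}

For equality, give all even sites a common spin $X$ and all odd sites a common spin $X'$, with law proportional to $e^{3\beta JXX'}$. Cubes, faces and bonds then all have entropy $H(X,X')$. The Kikuchi entropy per site is $H(X'|X)$, and (\ref{eq:trw}) is attained.

Suppose that positive beliefs attained it. Then $\E[x_j|x_i]=\tau x_i$ on every bond, with $\tau=\tanh3\beta J$, and (\ref{eq:cube}) is an equality for every labeling. Given the face $1234$, the law of the opposite face then factorizes both as $P(1'2'|12)P(3'4'|34)$ and as $P(1'4'|14)P(2'3'|23)$. So $x_{1'}$ and $x_{2'}$ are conditionally independent. By positivity, their conditional laws depend only on $x_1$ and on $x_2$ respectively. Thus
\[
\tau=\langle x_{1'}x_{2'}\rangle=\tau^2\langle x_1x_2\rangle=\tau^3,
\]
which is impossible for $0<\tau<1$.
\end{proof}

The minimum is analytic in $\beta$ and shows no transition. Every GBP fixed point with positive messages lies strictly above it. The entropy bound in (\ref{eq:trw}) is the tree-reweighted entropy of \cite{WJW}. Beliefs with zeros that undercut the disordered solution have been noticed for another choice of clusters in \cite{Votyakov}.

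\section{Conclusion}
\label{sec:end}

On the zero-field square lattice with open boundaries, and with squares overlapping along their sides, the paramagnetic GBP solution is well defined for all couplings at every positive temperature. Plain iteration of symmetric messages finds it, and it solves the symmetric variational problem. On these region graphs a failure to converge must therefore involve messages that break the spin-flip symmetry. For $\pm J$ and Gaussian couplings, the correction neglected in \cite{WZ} is smaller than surface order in expectation.

Several limitations remain. The gain over $1/\ell$ is logarithmic, our constants make it visible only for very large $\ell$, and we do not claim that it is sharp. For $\pm J$ couplings we have no useful bound on the number of sweeps as the lattice grows. External fields, thick overlaps and the 3D EA model are not covered. Theorem~\ref{th:3D} indicates that in three dimensions the physical solution must be selected by some principle other than global minimization.

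\end{document}
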